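# Learning the Neighbors in Federated Learning: Polynomial-Time Adaptation to Low-Dimensional Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

A device in a federation should pool data with its nearest neighbors in parameter space, but it rarely knows who they are. Finding them by pairwise comparisons costs a squared error of order $\sqrt d/n$, where $d$ is the dimension and $n$ is the local sample size. We show that this cost falls to order $1/n$, in polynomial time, when the parameters are regularly spread over an unknown low-dimensional set, which may be curved or fractal. We assume smooth, strongly convex local risks on a ball and sub-Gaussian gradient noise. The sample size $n$ need only exceed a constant that is free of $d$ and of the number $K$ of devices. If federated smoothness $\beta$ holds as a two-sided bound, every device attains the error $(d/(nK))^{2\beta/(2\beta+1)}\wedge (d/n)+1/n$ without knowing its neighbors or $\beta$. If the parameters are a bi-Lipschitz, $\alpha$-smooth function of sufficiently dense and evenly spread latent positions in $[0,1]^D$, a tuned version attains $(d/(nK))^{2\alpha/(2\alpha+D)}+1/n$. Both rates are minimax optimal up to constants in the Gaussian mean model. For the risk averaged over devices, one-sided smoothness and a bounded doubling dimension suffice for the rate $(d/(nK))^{2\beta/(2\beta+1)}+\log(nK)/n$.

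**Keywords:** federated learning, adaptation, nearest neighbors, doubling dimension, polynomial time

## 1. Introduction

In personalized federated learning, $K$ devices with $n$ samples each estimate their own parameters $\theta_1^*,\dots,\theta_K^*\in\mathbb R^d$. Zhao et al. (2023) determined how much a device should borrow from the others. Suppose that the $j$th nearest parameter is always within distance $O((j/K)^\beta)$, a condition they call federated smoothness. Their estimator, FedKNN, pools the right number of nearest neighbors and has squared error of order

$$\Big(\frac{d\tau^2}{K}\Big)^{\frac{2\beta}{2\beta+1}}\wedge d\tau^2. \tag{1}$$

Here $\tau^2\asymp 1/n$ is the variance of one coordinate of a local estimate.

FedKNN must be told who the neighbors are. Zhao et al. proved that without this information no estimator has error below order $\tau^2$. For fixed $d$ this is the error of the local estimator, so collaboration gains nothing. For large $d$, however, it is $d$ times smaller. This raises a question: *can a polynomial-time procedure that is told nothing about the neighbors match FedKNN, up to the unavoidable term $\tau^2$?*

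Two standard approaches fall short. Testing devices in pairs resolves squared distances only down to order $\sqrt d\,\tau^2$ (Blanchard et al., 2024), which is uninformative when $n\ll\sqrt d$. Fitting one subspace to all devices is efficient when the parameters are nearly linear. A curved family needs a large subspace, and each device pays $\tau^2$ for every dimension of it.

We answer the question positively when neighborhoods grow at a bounded rate with their radius. Our method, FedZoom, never estimates a distance from the raw data of two devices. Suppose that the devices are located to accuracy $r$. Those whose estimates lie in a ball of radius $3r$ jointly learn a subspace of bounded dimension. Each device then locates itself within that subspace to accuracy $r/2$, and the process repeats. Under the assumptions of Section 2, our contributions are as follows.

- In Section 3 we prove an oracle inequality for each device. The error is at most a constant times the nearest-neighbor bound plus $A\tau^2$, where $A$ measures the growth of neighborhoods around the device. There are no logarithmic factors, and the local risks may have different, unknown Hessians.
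- In Section 4.1 we deduce the rate (1) plus $\tau^2$ under two-sided federated smoothness, with $\beta$ unknown.
- In Section 4.2 we treat parameters that are a smooth, bi-Lipschitz function of dense, evenly spread latent positions. With suitable tuning, FedZoom attains the rate of nonparametric regression with observed covariates, plus $\tau^2$. Beyond Lipschitz smoothness, the regression rate has a better exponent than (1).
- In Section 4.3 we give matching lower bounds in the Gaussian mean model.
- In Section 5 we bound the average risk for arbitrary configurations, in terms of their distance to any set of bounded doubling dimension.

### 1.1. Related Work

**Learning whom to collaborate with.** Blanchard et al. (2024) estimate many means by testing and aggregation. They assume nothing about the configuration and pay the term $\sqrt d\,\tau^2$, up to logarithms. Fermanian et al. (2026) bring this approach to federated learning. Hanneke and Kpotufe (2022) and Chakraborty and Maity (2026) prove limits on adaptation to arbitrary sources. Efficient methods for structured heterogeneity mostly assume a few clusters or one linear subspace (Ghosh et al., 2020; Tripuraneni et al., 2021; Collins et al., 2021; Duan and Wang, 2023). In graphon estimation, least squares over all partitions pays only a logarithmic price for unknown labels, but it requires a combinatorial search (Gao et al., 2015). We know of no earlier polynomial-time method that attains the rates of Section 4 uniformly in $d$.

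**Multiscale and low-rank methods.** Several of our ingredients are borrowed. Multiscale local principal components are studied by Liao and Maggioni (2019). Puchkin and Spokoiny (2022) alternate between estimating tangent spaces and shrinking neighborhoods, which is the closest precedent for our scheme. They require the norm of the noise to be smaller than the reach of a manifold, whereas our noise has norm $\sqrt d\,\tau$ and may far exceed the diameter of the configuration. Sattler et al. (2021) split federated devices recursively. Gradient descent with truncation at an enlarged rank comes from Jain et al. (2014), and greedy low-rank descent from Shalev-Shwartz et al. (2011). Our growth condition is a local form of the expansion constant of Karger and Ruhl (2002).

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. The $i$th singular value is $s_i(\cdot)$, and $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. For $S\subset[K]$, the matrix $\Theta_S$ has rows $\theta_i^*$, $i\in S$, and

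$$a_p(S)=\min\{\|\Theta_S-M\|_F:\operatorname{rank}M\le p\}.$$

Constants $C,c,C_0,\dots$ depend only on the condition number $\kappa$ defined below. The symbols $\lesssim$ and $\gtrsim$ hide constants that may also depend on $R$ and on the class parameters $\beta,\alpha,D,\Gamma$, but not on $d,K,n,\sigma$.

### 2.2. Problem Setup

Device $k$ has $n$ i.i.d. samples from $P_k$, independently of the other devices. Its risk is $L_k(\theta)=\mathbb E_{Z\sim P_k}\ell(\theta,Z)$, where $\ell(\cdot,z)$ is continuously differentiable. Let $\Omega$ be the closed ball of radius $R$ about the origin, and let $\Pi_\Omega$ be the projection onto it.

**Assumption 1 (Local risks)** *On $\Omega$, each $L_k$ is $\mu$-strongly convex and has an $\eta$-Lipschitz gradient. Moreover, $\theta_k^*\in\Omega$ and $\nabla L_k(\theta_k^*)=0$.*

**Assumption 2 (Gradient noise)** *For all $k$, $\theta\in\Omega$ and $u\in\mathbb R^d$,*
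$$\mathbb E_{Z\sim P_k}\exp\langle u,\nabla\ell(\theta,Z)-\nabla L_k(\theta)\rangle\le\exp(\sigma^2\|u\|^2/2).$$

The numbers $\mu,\eta,\sigma,R$ are known. We put

$$\kappa=\eta/\mu,\qquad \tau^2=\frac{\sigma^2}{\mu^2n},\qquad \mathcal L=\log(4R/\tau).$$

**Assumption 3 (Local sample size)** *We have $\tau\le R$ and $n\ge C_0\mathcal L^2$, for a sufficiently large $C_0$.*

Assumption 1 concerns only population risks. The setting therefore includes logistic regression with $n\ll d$ and well-conditioned sub-Gaussian features, whose law may vary across devices. Assumption 2 is stronger than the variance bound of Zhao et al. (2023). Our $\sigma^2$ is a variance per direction, so the total variance in their upper bound corresponds to $d\sigma^2$. Assumption 3 holds once $n$ exceeds a constant depending on $\kappa$ and $\mu R/\sigma$.

## 3. Multiscale Aggregation

### 3.1. The FedZoom Estimator

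Set $\gamma=\mu/\eta^2$, $\rho=1-1/(4\kappa^2)$ and $J=\lceil8\kappa^2\mathcal L\rceil$. A *gradient step* from $x$ returns $x-\gamma\widehat g$, where $\widehat g$ averages $\nabla\ell(x,\cdot)$ over a fresh batch of the device's samples.

The subroutine $\mathrm{Fit}(j,S,x,p,b)$ takes a device $j$, a group $S$, a point $x$, a rank $p$ and a budget $b\le n$. Let $p'=\lceil17\kappa^4\rceil p$. In both of its phases, round $l\in[J]$ uses batches of size $\lceil b\rho^{J-l}\rceil$.

1. *Learn a subspace.* Start from $X_i^0=0$. In round $l$, each $i\in S$ takes two independent gradient steps from $X_i^{l-1}$, giving $Y_i$ and $Y_i'$. Let $P_l$ project onto the leading $p'\wedge d$ right singular vectors of the matrix with rows $Y_i$. Set $X_i^l=\Pi_\Omega(P_lY_i')$.
2. *Locate device $j$.* Let $U$ be spanned by $x$ and the range of $P_J$. Starting from $0$, device $j$ takes $J$ gradient steps, each followed by projection onto $U$ and then onto $\Omega$. Return the last iterate.

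FedZoom has three tuning parameters: a depth $0\le T\le T_{\max}=\lfloor\log_2(R/\tau)\rfloor$ and ranks $p_1,p_2$. Put $r_t=2^{-t}R$, $c_0=(1-\rho)/24$ and $x_j^0=0$. At stage $t=0,\dots,T$, each device $j$ computes

$$S_j^t=\{i:\|x_i^t-x_j^t\|\le3r_t\},\qquad z_j^t=\mathrm{Fit}\big(j,S_j^t,x_j^t,p,c_0n2^{t-T}\big),$$

with $p=p_1$ for $t<T$ and $p=p_2$ for $t=T$. Then $x_j^{t+1}$ is the projection of $z_j^t$ onto the ball of radius $r_t$ about $x_j^t$. The output is $x_j^{T+1}\in\Omega$.

Each stage uses new samples, which a device reuses across the calls of that stage. A device thus spends at most $n/4+3J(T+1)\le n/2$ samples.

The remaining samples choose the tuning. We run all triples $\iota=(T,p_1,p_2)$, with $p_1,p_2$ powers of two at most $2d$, on the same training samples. Device $k$ selects the output $\widehat\theta_k$ that minimizes its average validation loss plus $16\mu\tau^2\Delta_\iota$, where

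$$\Delta_\iota=2\log(2+T_{\max}-T)+\log(2p_1)+\log(2p_2).$$

The procedure uses polynomially many loss and gradient evaluations and singular value decompositions, each of size at most $K\times d$.

### 3.2. Oracle Inequalities

We allow an unknown set $O\subset[K]$ of exceptional devices, whose parameters may lie anywhere in $\Omega$. Let

$$B_j(r)=\{i\notin O:\|\theta_i^*-\theta_j^*\|\le r\},\qquad N_j(r)=|B_j(r)|,\qquad V=d\tau^2+R^2|O|.$$

The number $\Lambda\ge20$ below depends only on $\kappa$ and is fixed in Appendix A.1.

**Definition 1 (Regularity)** *Let $h\ge0$ and $m,A\ge1$. Device $k\notin O$ is $(h,m,A)$-regular if*
$$N_j(r)\ge m\vee\frac{N_k(\Lambda r)}{A}\qquad\text{for all }r\ge h\text{ and }j\in B_k(\Lambda r).$$

The condition says nothing about scales below $h$, and it constrains distant devices only at coarse scales.

**Theorem 1** *Under Assumptions 1–3, for every $O$ and every $(h,m,A)$ for which device $k$ is regular,*
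$$\mathbb E\|\widehat\theta_k-\theta_k^*\|^2\le C\Big(h^2+\frac Vm+A\tau^2\Big). \tag{2}$$

When $O=\emptyset$, the first two terms are the squared bias and variance of pooling $m$ known neighbors within distance $h$. The third is the price of finding them. The estimator knows none of $O,h,m,A$, so each device receives the best bound available to it. Up to $d\tau^2/R^2$ exceptional devices affect only the constant.

The last stage also competes with signed aggregation weights, which can cancel bias.

**Theorem 2** *There is a $\Lambda'$, depending only on $\kappa$, with the following property. In the setting of Theorem 1, suppose that $h^2\ge V/m+A\tau^2$. Let $\mathcal N=B_k(\Lambda'h)$ and let $p\ge1$ be an integer. There is a tuning, depending on the configuration only through $(h,m,A,|O|,p)$, such that for all real weights $(w_j)_{j\in B_k(h)}$ with sum one,*
$$\mathbb E\|x_k^{T+1}-\theta_k^*\|^2\le C\Big\|\sum_jw_j\theta_j^*-\theta_k^*\Big\|^2+C\|w\|^2\big\{a_p(\mathcal N)^2+pV+p\tau^2|\mathcal N|\big\}. \tag{3}$$
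*The validated estimator $\widehat\theta_k$ satisfies (3) with the extra term $C\tau^2\log(A\mathcal L)$.*

Two facts drive the proofs. First, the subspace iteration contracts on every subgroup of $S$ at once (Lemma 5). This lets a bounded rank serve all the small balls inside a large one, even when Hessians differ.

Second, some devices will be misplaced and will contaminate other neighborhoods, and a union bound over them would cost a logarithm. The sample budgets are chosen so that the bound on the failure probability at each stage is the square of the bound at the next. A first-moment argument then controls the contamination.

## 4. Optimal Rates

In this section $O=\emptyset$.

### 4.1. Two-Sided Federated Smoothness

Let $\pi(k,j)$ be the $j$th nearest device to $k$, with $\pi(k,1)=k$. For $0<\beta<\infty$ and $\Gamma\ge1$, let $\mathcal P(\beta,\Gamma)$ be the class of configurations in $\Omega$ such that

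$$\Gamma^{-1}\Big(\frac{j-1}K\Big)^\beta\le\|\theta_k^*-\theta_{\pi(k,j)}^*\|\le\Gamma\Big(\frac jK\Big)^\beta\qquad\text{for all }j,k. \tag{4}$$

The right inequality is federated smoothness. The left one makes $\beta$ the true exponent at every scale, as it is for evenly spread points on a manifold or self-similar set of dimension $1/\beta$.

**Corollary 1** *Under Assumptions 1–3, uniformly over $\mathcal P(\beta,\Gamma)$ and $k$,*
$$\mathbb E\|\widehat\theta_k-\theta_k^*\|^2\lesssim\Big(\frac{d\tau^2}K\Big)^{\frac{2\beta}{2\beta+1}}\wedge d\tau^2+\tau^2. \tag{5}$$

For $K\lesssim d\tau^{-1/\beta}$, this is the FedKNN rate (1), so not knowing the neighbors costs only a constant factor. For larger $K$, each device estimates all $d$ coordinates with the total error that it would incur alone for a bounded number of them.

### 4.2. Regression Without Covariates

Let $\alpha\ge1$. The class $\mathcal M(\alpha,D,\Gamma,\varepsilon_0)$ consists of the configurations $\theta_j^*=f(u_j)$, with $u_j\in[0,1]^D$ and $f:[0,1]^D\to\Omega$, that satisfy the following conditions.

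1. $\Gamma^{-1}\|u-u'\|\le\|f(u)-f(u')\|\le\Gamma\|u-u'\|$ for all $u,u'$.
2. For every $u$ there is a polynomial map $f_u$ of degree less than $\alpha$ such that $\|f(u')-f_u(u')\|\le\Gamma\|u'-u\|^\alpha$ for all $u'$.
3. Every ball of radius $\varepsilon\in[\varepsilon_0,1]$ centered in the cube contains between $\Gamma^{-1}K\varepsilon^D$ and $\Gamma K\varepsilon^D$ of the $u_j$.

Neither $f$ nor the $u_j$ are known. For a grid, the third condition holds with $\varepsilon_0\asymp K^{-1/D}$. For independent draws from a density bounded above and below, it holds with high probability with $\varepsilon_0\asymp(\log K/K)^{1/D}$.

**Corollary 2** *Under Assumptions 1–3, there is a tuning depending on the class such that, uniformly over $\mathcal M(\alpha,D,\Gamma,\varepsilon_0)$ and $k$,*
$$\mathbb E\|x_k^{T+1}-\theta_k^*\|^2\lesssim\Big(\frac{d\tau^2}K\Big)^{\frac{2\alpha}{2\alpha+D}}+\tau^2+\varepsilon_0^{2\alpha}. \tag{6}$$
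*The validated estimator satisfies (6) with the extra term $\tau^2\log\mathcal L$.*

The last term in (6) is absorbed by the others when

$$\varepsilon_0\le\varepsilon_*:=(d\tau^2/K)^{1/(2\alpha+D)}\vee\tau^{1/\alpha}.$$

For a grid, the federated smoothness is $1/D$ whatever $\alpha$ is. The exponent in (1) is then $2/(2+D)$, and the exponent in (6) is larger for every $\alpha>1$.

### 4.3. Minimax Lower Bounds

Consider the Gaussian mean model $P_k=N(\theta_k^*,\sigma^2I_d)$ with $\ell(\theta,z)=\|\theta-z\|^2/2$, so that $\tau^2=\sigma^2/n$. Fix a device $k$. For a class $\mathcal C$, let $\mathcal R(\mathcal C)=\inf_{\widetilde\theta}\sup_{\mathcal C}\mathbb E\|\widetilde\theta-\theta_k^*\|^2$, where the infimum is over all estimators.

**Theorem 3** *Let $K\ge2$, $\tau\le1$ and $d\tau^2\le K$. In (a) and (b), assume that $\Gamma,R,d\ge\Gamma_0$, where $\Gamma_0$ depends only on $\beta$ or on $(\alpha,D)$, respectively.*

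*(a) $\mathcal R(\mathcal P(\beta,\Gamma))\gtrsim(d\tau^2/K)^{2\beta/(2\beta+1)}\wedge d\tau^2+\tau^2$.*

*(b) If $\Gamma_0K^{-1/D}\le\varepsilon_0\le\varepsilon_*$, then $\mathcal R(\mathcal M(\alpha,D,\Gamma,\varepsilon_0))\gtrsim(d\tau^2/K)^{2\alpha/(2\alpha+D)}+\tau^2$. When the first term dominates, this holds even if the $u_j$ are revealed.*

*(c) Let $A\ge2$ and $m\ge1$ be integers with $K=Am+1$, $d\ge A$ and $R^2\ge\tau^2\log A$. The configurations in which device $k$ is $(0,m,A+1)$-regular have minimax risk at least $c\tau^2\log A$.*

Part (c) shows that the price in (2) must grow with $A$, even with unlimited computation. For efficient methods, polynomial growth is probably necessary. With $A\le d$ clusters of $d$ devices each, the low-degree bounds of Even et al. (2025) suggest that clusters at squared distance well below $\sqrt A\,\tau^2$ cannot be found in polynomial time. We do not prove such a hardness statement here.

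## 5. Adaptation Without Regularity

Regularity can fail when the density of devices is very uneven. For the average risk, it can be replaced by a purely geometric condition, which need only hold approximately.

A compact set $\mathcal T\subset\Omega$ has *doubling dimension* at most $D$ if its intersection with any ball can be covered by $2^D$ balls of half the radius. Let $M(r)$ be the largest number of points of $\mathcal T$ at pairwise distances greater than $r$, and put

$$\overline M(h)=\sum_{i\ge0:\,2^ih\le R}M(2^ih).$$

We use a greedy variant that works at all scales at once. Start from $x_j=0$ and repeat the following round.

1. Each device computes two independent batch gradients $\widehat g_j,\widehat g_j'$ at $x_j$.
2. For each $i\in[K]$ and each radius $r=2^{1-t}R\ge\tau$, $t=0,1,\dots$, let $S(i,r)=\{j:\|x_j-x_i\|\le4r\}$. Let $U(i,r)$ be spanned by $x_i$ and the leading $p\wedge d$ right singular vectors of $(\widehat g_j)_{j\in S(i,r)}$.
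3. Device $j$ moves to a minimizer of $\langle\widehat g_j',y-x_j\rangle+\eta\|y-x_j\|^2$ over all $(i,r)$ and $y\in\Omega\cap(U(i,r)+\mathbb Rx_j)$.

The batch sizes of the $O(\mathcal L)$ rounds are given in Appendix A.4. Each device chooses $p$ among the powers of two up to $2d$ by validation, with $\Delta_p=\log(2p)$. The result $\widetilde\theta_j$ is again computed in polynomial time.

**Theorem 4** *Under Assumptions 1–3, for every configuration, every nonempty compact $\mathcal T\subset\Omega$ of doubling dimension at most $D$, and every $h>0$,*
$$\frac1K\sum_{j}\mathbb E\|\widetilde\theta_j-\theta_j^*\|^2\le C\Big[\frac1K\sum_j\operatorname{dist}(\theta_j^*,\mathcal T)^2+h^2+\frac{d\tau^2\overline M(h)}K+\tau^2\big\{(384\kappa)^D\mathcal L+\log K\big\}\Big].$$

For example, suppose that only the right inequality of (4) holds and that $\mathcal T=\{\theta_j^*\}$ has doubling dimension $D$. Counting devices in disjoint balls gives $\overline M(h)\lesssim h^{-1/\beta}$. The average risk is then of order at most $(d\tau^2/K)^{2\beta/(2\beta+1)}+\tau^2(\mathcal L+\log K)$.

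## 6. Discussion and Future Work

For regular low-dimensional heterogeneity, the lower bound $\tau^2$ of Zhao et al. (2023) is the whole cost of not knowing the neighbors, and it can be attained in polynomial time.

Three questions remain. First, our constants grow at least exponentially with the intrinsic dimension, and the best efficient dependence on $A$ is not determined here. Second, we have not optimized communication, since a device joins one subspace computation for each of its estimated neighbors. Third, we do not know whether the bounds stay free of logarithms under a variance assumption alone, or whether the term $\tau^2\log\mathcal L$ in Corollary 2 is needed.

## Appendix A. Upper Bounds

We write $\theta_j$ for $\theta_j^*$ and use Lemmas 5 and 6 of Appendix C. All ranks $p\ge d$ define the same procedure, so the analysis may use powers of two above $2d$. Capping them only reduces the validation penalty.

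### A.1. Proof of Theorem 1

Constants $\delta\le1$, $C_2\ge1$, $c_1$ and $C_1\ge4$ will be chosen below, in that order. Put

$$\Lambda=20/\delta,\qquad H^2=h^2/\delta^2+C_1(V/m+A\tau^2).$$

If $R<H$, then (2) holds for any estimator with values in $\Omega$. Otherwise choose $T$ with $H\le r_T<2H$, and a power of two $p_1\in[C_2A,2C_2A]$.

**Step 1: Misplaced devices.** Call $j\notin O$ *accurate at $t$* if $\|x_j^t-\theta_j\|\le r_t$. This always holds at $t=0$. Let $F_j^s$ be the event that $j$ is accurate at $s-1$ but not at $s$. If $j\notin O$ is not accurate at $t$, then $F_j^s$ occurs for some $s\le t$. Since stage $t$ moves an estimate by at most $r_t$,

$$\|x_j^t-\theta_j\|\le6r_s\quad\text{on }F_j^s,\text{ for all }t\ge s. \tag{7}$$

Define

$$\overline N_t=N_k(20r_t),\qquad Z_t=\sum_{s=1}^t\sum_{i\in B_k(20r_s)}r_s^2\mathbf 1(F_i^s),\qquad W_t=Z_t+R^2|O|.$$

Suppose that $j\in B_k(10r_t)$ is accurate at $t$, and let $S=S_j^t$. An accurate member of $S$ has its parameter within $5r_t$ of $\theta_j$. By (7), a member for which $F_i^s$ occurs with $s\le t$ has its parameter within $10r_s$ of $\theta_j$, so it belongs to $B_k(20r_s)$. Exceptional members have parameters within $2R$ of $\theta_j$. Therefore

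$$|S|\le\overline N_t+W_t/r_t^2,\qquad\sum_{\substack{i\in S\text{ exceptional}\\ \text{or inaccurate}}}\|\theta_i-\theta_j\|^2\le100W_t. \tag{8}$$

Also, all accurate members of $B_j(r_t)$ belong to $S$, and at most $Z_t/r_t^2$ members of $B_j(r_t)$ are inaccurate.

**Step 2: Controlling contamination.** Let $q_t=c_12^{T-t}r_T^2/\tau^2$ and $\phi_t=e^{-q_t}$, so that $\phi_t=\phi_{t+1}^2$. We will ensure that $c_1C_1\ge3$, which gives $q_T\ge3A$ and $9A\phi_T\le1$. We prove by induction that

$$\mathbb P(F_j^t)\le\phi_t\qquad\text{for }1\le t\le T,\ j\in B_k(20r_t). \tag{9}$$

Assume (9) up to $t$; for $t=0$ there is nothing to assume. Regularity with $j=k$ and $r=20r_s$ gives $\overline N_{s-1}\le A\overline N_s$. Since $\phi_{t-i}\le\phi_t^{i+1}$,

$$\mathbb EZ_t\le r_t^2\overline N_t\sum_{i\ge0}(4A)^i\phi_t^{i+1}\le2r_t^2\overline N_t\phi_t. \tag{10}$$

Put $m_t=m\vee(\overline N_t/A)$. The choice of $H$ gives $R^2|O|\le r_t^2m_t/4$. By Markov's inequality, the event $\mathcal G_t=\{W_t\le r_t^2m_t/2\}$ has probability at least $1-8A\phi_t$.

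**Step 3: Halving the error.** Let $t<T$ and $j\in B_k(20r_{t+1})=B_k(10r_t)$. Condition on the earlier stages, and suppose that $\mathcal G_t$ holds and $j$ is accurate at $t$.

Let $B\subset S$ be the accurate members of $B_j(\delta r_t)$. Regularity at $r=\delta r_t\ge h$ gives $N_j(\delta r_t)\ge m_t$, so $|B|\ge m_t/2$. Approximating every row by $\theta_j$ and using (8), we obtain

$$a_1(B)^2\le\delta^2r_t^2|B|,\qquad a_{p_1}(S)^2\le75Ar_t^2m_t,\qquad|S|\le2Am_t.$$

The subspace $U$ found by $\mathrm{Fit}$ satisfies

$$\operatorname{dist}(\theta_j,U)\le\delta r_t+\Big(|B|^{-1}\sum_{i\in B}\operatorname{dist}(\theta_i,U)^2\Big)^{1/2}.$$

Apply both parts of Lemma 5 with $p_0=1$, $q=q_t$ and $v=v_t:=\tau(2^{T-t}/c_0)^{1/2}$. Conditionally,

$$\big\|\,\|z_j^t-\theta_j\|\,\big\|_{L^{q_t}}\le C_3\Big\{\delta r_t+r_t\sqrt{A/p_1}+v_t\sqrt{q_t}+v_t\big(\sqrt A+\sqrt{p_1}+\sqrt{d/m}\big)\Big\},$$

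where $C_3$ does not depend on the four constants still to be chosen. Note that $v_t\sqrt{q_t}=r_t\sqrt{c_1/c_0}$ and $v_t/r_t\le\tau/(\sqrt{c_0}\,r_T)$. Choose $\delta$ small, $C_2$ large, $c_1$ small and then $C_1\ge3/c_1$ large, so that each of the four terms, multiplied by $C_3$, is at most $r_t/(8e)$.

Markov's inequality now shows that $\|z_j^t-\theta_j\|>r_{t+1}$ with conditional probability at most $e^{-q_t}=\phi_t$. The projection that defines $x_j^{t+1}$ is onto a ball containing $\theta_j$, so it does not increase the error. Hence

$$\mathbb P(F_j^{t+1})\le(8A+1)\phi_t\le9A\phi_{t+1}^2\le\phi_{t+1}.$$

This proves (9), and with it (10) for $t=T$.

**Step 4: Conclusion.** By (7) and (9),

$$\mathbb E\big[\|x_k^{T+1}-\theta_k\|^2\mathbf 1(k\text{ inaccurate at }T)\big]\le36\sum_{s\le T}r_s^2\phi_s\le72r_T^2\phi_T\le C\tau^2. \tag{11}$$

If $k$ is accurate at $T$, its final error is at most $2r_T$. With $p_2=1$, this tuning therefore has risk at most $CH^2$. Its penalty satisfies $\tau^2\Delta_\iota\le CH^2$, because $T_{\max}-T\le\log_2(r_T/\tau)$. Since $\sum_\iota e^{-\Delta_\iota}\le1$, Lemma 6 gives (2). ∎

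### A.2. Proof of Theorem 2

Choose $T$ and $p_1$ as in Appendix A.1, or take $T=0$ and $p_1=1$ if $R<H$. Let $p_2\in[p+1,2p+2]$ be a power of two. The hypothesis gives $H\le C_4h$. With $\Lambda'=40C_4$, we have $B_k(20r_T)\subset\mathcal N$. By (10), or trivially if $T=0$,

$$\mathbb EW_T\le R^2|O|+C\tau^2|\mathcal N|. \tag{12}$$

Condition on the stages before $T$, suppose that $k$ is accurate at $T$, and let $S=S_k^T$. Approximate the accurate rows of $\Theta_S$ using a best rank-$p$ approximation of $\Theta_{\mathcal N}$, and all other rows by $\theta_k$. By (8) and $r_T\ge\tau$,

$$a_{p_2}(S)^2\le a_p(\mathcal N)^2+100W_T,\qquad\tau^2|S|\le\tau^2|\mathcal N|+W_T.$$

If $T=0$, then $S=[K]$. Otherwise $h\le r_T$, so at most $Z_T/r_T^2$ members of $B_k(h)$ lie outside $S$. Each of their parameters is within $2r_T$ of $x_k^T\in U$. Lemma 5(i), with $B=S$, $p_0=p_2$ and $q=2$, thus gives the conditional bound

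$$\mathbb E\sum_{j\in B_k(h)}\operatorname{dist}(\theta_j,U)^2\le C\big\{a_p(\mathcal N)^2+p(W_T+d\tau^2+\tau^2|\mathcal N|)\big\}.$$

By the Cauchy–Schwarz inequality,

$$\operatorname{dist}(\theta_k,U)\le\Big\|\sum_jw_j\theta_j-\theta_k\Big\|+\|w\|\Big(\sum_{j\in B_k(h)}\operatorname{dist}(\theta_j,U)^2\Big)^{1/2}.$$

Now apply Lemma 5(ii), take expectations using (12), and add (11). This gives (3) with an extra term $Cp\tau^2$, which is absorbed because $|\mathcal N|\|w\|^2\ge1$.

Finally, $\Delta_\iota\le C\{p+\log(A\mathcal L)\}$, so Lemma 6 gives the claim for $\widehat\theta_k$. ∎

### A.3. Proofs of the Corollaries

**Proof of Corollary 1.** For $r\ge0$, put $y=K(r/\Gamma)^{1/\beta}$. By (4),

$$N_j(r)\ge\frac{y\vee1}2\wedge K,\qquad N_k(\Lambda r)\le\{1+(\Lambda\Gamma^2)^{1/\beta}y\}\wedge K.$$

Let $A=2+2(\Lambda\Gamma^2)^{1/\beta}$. Every device is then $(0,1,A)$-regular, and also $(\Gamma(m/K)^\beta,m,A)$-regular for each $m\in[K]$.

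Set $m_*=K^{2\beta/(2\beta+1)}(d\tau^2)^{1/(2\beta+1)}$. Apply Theorem 1 with $(h,m)=(0,1)$ if $m_*<1$, and with $m=\lceil m_*\rceil$ if $1\le m_*\le K$. If $m_*>K$, the trivial bound $4R^2$ suffices. ∎

**Proof of Corollary 2.** Let $\varepsilon=\varepsilon_*\vee(\Gamma_1\varepsilon_0)$, with $\Gamma_1\ge1$ large in terms of $(\alpha,D)$. We show that the risk is $\lesssim\varepsilon^{2\alpha}$. This is trivial if $\varepsilon>1$, so assume that $\varepsilon\le1$.

Conditions 1 and 3 give $N_j(r)\asymp K(r\wedge1)^D$ for $r\ge\Gamma\varepsilon_0$. Thus, for every $h\ge\Gamma\varepsilon$, each device is $(h,m,A)$-regular with $m=1\vee(K\varepsilon^D/\Gamma)$ and $A=\Gamma^2(\Lambda\Gamma^2)^D$. We have $V/m+A\tau^2\lesssim\varepsilon^{2\alpha}\le\varepsilon^2$. So Theorem 2 applies with some $h\asymp\varepsilon$.

Let $p$ be the number of monomials in $D$ variables of degree less than $\alpha$. The matrix with rows $f_{u_k}(u_j)$ has rank at most $p$. Hence $|\mathcal N|\lesssim K\varepsilon^D$ and $a_p(\mathcal N)^2\lesssim K\varepsilon^{D+2\alpha}$.

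To construct the weights, let $E$ be the intersection of the cube with the ball of radius $\varepsilon$ about $u_k$. This convex set contains a ball of radius $\gtrsim\varepsilon$. For a real polynomial $Q$ of degree less than $\alpha$, equivalence of norms gives $\sup_E\|\nabla Q\|\lesssim\varepsilon^{-1}\sup_E|Q|$. So $|Q|\ge\frac12\sup_E|Q|$ on some ball inside $E$ of radius $\varepsilon/\Gamma_1$. Condition 3 then yields

$$Q(u_k)^2\lesssim\frac1{K\varepsilon^D}\sum_{u_j\in E}Q(u_j)^2.$$

By duality, there are weights on $\{j:u_j\in E\}\subset B_k(h)$ with $\|w\|^2\lesssim1/(K\varepsilon^D)$ and $\sum_jw_jQ(u_j)=Q(u_k)$ for all such $Q$. They sum to one and satisfy $\sum_j|w_j|\lesssim1$. Condition 2 gives $\|\sum_jw_j\theta_j-\theta_k\|\lesssim\varepsilon^\alpha$.

The right side of (3) is therefore $\lesssim\varepsilon^{2\alpha}+d\tau^2/(K\varepsilon^D)+\tau^2\lesssim\varepsilon^{2\alpha}$. ∎

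### A.4. Proof of Theorem 4

In this proof, let $\delta=1/(16\kappa)$, $\nu=1/(768\kappa)$ and $\rho'=1-\nu/(16\kappa)$. The algorithm runs $J'=\lceil2\mathcal L/(1-\rho')\rceil$ rounds, with batch sizes

$$b_l=\big\lceil(1-\sqrt{\rho'})\,n\,\rho'^{(J'-l)/2}/8\big\rceil.$$

It uses at most $n/4+2J'\le n/2$ samples. Put $A=(24/\delta)^D=(384\kappa)^D$, and let $p$ be the smallest power of two that is at least $4096\kappa^2A\mathcal L$.

Condition on the start of round $l$. Write

$$g_j=\nabla L_j(x_j),\quad e_j=\|x_j-\theta_j\|,\quad\mathcal E=\sum_je_j^2,\quad\Phi=\sum_j\{L_j(x_j)-L_j(\theta_j)\}.$$

Then $\mu\mathcal E/2\le\Phi\le\eta\mathcal E/2$.

**Step 1: One device.** Let $\zeta_j$ be the largest norm of the projection of $\widehat g_j'-g_j$ onto a subspace $U(i,r)+\mathbb Rx_j$. There are at most $2\mathcal L$ radii, and hence at most $2K\mathcal L$ subspaces. They have dimension at most $p+2$ and are independent of $\widehat g_j'$. The bound (16), with $q=2\vee\log(2K\mathcal L)$, gives

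$$\mathbb E\zeta_j^2\le C\sigma^2(p+\log K)/b_l.$$

Let $x_j^+$ be the new iterate. Use smoothness, the minimizing property of $x_j^+$, and $\zeta_ja\le\eta a^2/2+\zeta_j^2/(2\eta)$. For every feasible $y$, this gives

$$L_j(x_j^+)-L_j(x_j)\le\langle g_j,y-x_j\rangle+\tfrac32\eta\|y-x_j\|^2+\zeta_j^2/\eta. \tag{13}$$

**Step 2: Grouping the devices.** For each radius $r$, fix a maximal subset of $\mathcal T$ with pairwise distances greater than $\delta r$. If $e_j>(h/\delta)\vee\tau$, let $r$ be the radius with $r/2<e_j\le r$. If also $\operatorname{dist}(\theta_j,\mathcal T)\le\delta r$, assign $j$ to one group $(r,\vartheta)$, where $\vartheta$ is a point of that subset within $2\delta r$ of $\theta_j$.

There are at most $\overline M(h)$ nonempty groups. The unassigned devices contribute at most

$$\mathcal E_0=K(h^2/\delta^2+\tau^2)+\delta^{-2}\sum_j\operatorname{dist}(\theta_j,\mathcal T)^2$$

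to $\mathcal E$. For them we use (13) with $y=x_j$.

**Step 3: One group.** Let $B$ be a nonempty group $(r,\vartheta)$. Each $j\in B$ satisfies $\|x_j-\vartheta\|\le2r$ and

$$\langle g_j,x_j-\vartheta\rangle\ge\mu r^2/4-2\delta\eta r^2=\mu r^2/8.$$

Fix $i\in B$. Then $B\subset S:=S(i,r)$. Let $\vartheta'\in\Omega$ be the projection of $\vartheta$ onto $U(i,r)$. Since this subspace contains $x_i$, we have $\|\vartheta'-\vartheta\|\le2r$.

Let $G$ and $\widehat G$ have rows $g_j$ and $\widehat g_j$, $j\in S$. Let $\lambda_B$ be the operator norm of $G$ restricted to $U(i,r)^\perp$. Weyl's inequality gives $\lambda_B\le s_{p+1}(G)+2\|\widehat G-G\|_{\rm op}$. By (16),

$$\mathbb E\lambda_B^2\le\frac{2\eta^2}p\sum_{j\in S}e_j^2+\frac{C\sigma^2(|S|+d)}{b_l}. \tag{14}$$

Use $y=x_j+\nu(\vartheta'-x_j)$ in (13). Since $\vartheta'-\vartheta\perp U(i,r)$, the first two terms on the right, summed over $B$, are at most

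$$\nu\Big(-\frac{\mu r^2|B|}8+2r\sqrt{|B|}\,\lambda_B\Big)+24\eta\nu^2r^2|B|\le-\frac{\nu\mu}{16}\sum_{j\in B}e_j^2+\frac{32\nu}\mu\lambda_B^2. \tag{15}$$

**Step 4: Summation.** A device $j$ lies in the set $S$ of the group $(r,\vartheta)$ only if $\|x_j-\vartheta\|\le6r$. By the doubling property, this happens for at most $A$ groups per radius, and so for at most $2A\mathcal L$ groups in all.

Sum (13)–(15). By the choice of $p$, the first term of (14) contributes at most $\nu\mu\mathcal E/32$. Writing $\Phi_l$ for the value of $\Phi$ after round $l$, we obtain

$$\mathbb E\Phi_l\le\rho'\,\mathbb E\Phi_{l-1}+C\mu\Big[\mathcal E_0+\frac n{b_l}\tau^2\big\{d\overline M(h)+K(p+\log K)\big\}\Big].$$

We have $\sum_l\rho'^{J'-l}n/b_l\le C$ and $\rho'^{J'}\Phi_0\le\eta K\tau^2$. Iterating proves the theorem for this value of $p$. Applying Lemma 6 to each device extends it to the validated estimator. ∎

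## Appendix B. Lower Bounds

**Proof of Theorem 3.** We use three standard facts (Tsybakov, 2009, Chapter 2).

- By Assouad's lemma, estimating $v\in\mathbb R^{d'}$ with $\|v\|\le a$ from one $N(v,s^2I)$ observation has minimax squared risk at least $c(a^2\wedge d's^2)$.
- By the two-point method, two configurations whose $k$th parameters are $a$ apart, and whose laws have bounded Kullback–Leibler divergence, force a risk of order $a^2$.
- By Fano's inequality, and the two-point method for small $A$, estimating a mean among $c\,s\sqrt{\log A}\,\mathbf e_i$, $i\in[A]$, from one $N(\cdot,s^2I)$ observation has risk at least of order $s^2\log A$. Here $c\le 1$ is a small absolute constant and the $\mathbf e_i$ are coordinate vectors.

**(a)** Let $d_1=\lceil2/\beta\rceil\le d/2$. Let $\chi_l(j)$ be the $l$th binary digit of $(j-1)/K$, and define

$$\theta_j^\circ=\sum_{l\ge1}2^{-\beta l}\chi_l(j)\,\mathbf e_{1+(l\bmod d_1)}\in\mathbb R^{d_1}.$$

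If the digits of two devices first differ at position $l$, their distance is between $\frac232^{-\beta l}$ and $2^{-\beta l}/(1-2^{-\beta})$. The number of devices that share a given prefix of length $l$ is $\lfloor K2^{-l}\rfloor$ or $\lceil K2^{-l}\rceil$. So this configuration satisfies (4) with a constant depending only on $\beta$.

Let $h^2\le1$ be the quantity (1). For $v\in\mathbb R^{d-d_1}$ with $\|v\|\le h$, put

$$\theta_j=\big(\theta_j^\circ,\ (1-\|\theta_j^\circ-\theta_k^\circ\|/h)_+\,v\big).$$

Every distance is multiplied by a factor in $[1,\sqrt2]$. All these configurations therefore belong to the class when $\Gamma_0$ is large.

Only $N\lesssim1\vee Kh^{1/\beta}$ devices depend on $v$. A sufficient statistic is $N(v,s^2I)$ with $s^2\ge\tau^2/N$. The risk is thus $\gtrsim h^2\wedge(d\tau^2/N)\gtrsim h^2$.

If $\tau\le K^{-\beta}$, then $h^2\ge\tau^2$ and we are done. Otherwise $j=\lceil K\tau^{1/\beta}\rceil$ lies in $[2,K]$, and the $j$th neighbor of $k$ in the base configuration is at distance $\asymp\tau$. Following Zhao et al. (2023, Theorem 4), swap these two parameters. The class is invariant under the swap and the divergence is bounded, so the risk is $\gtrsim\tau^2$.

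**(b)** Place between $1$ and $2^D$ devices at each node of a regular grid with $\lfloor K^{1/D}\rfloor^D$ nodes. For large $\Gamma_0$, condition 3 holds and continues to hold after one device is moved.

Suppose first that $\varepsilon_*=(d\tau^2/K)^{1/(2\alpha+D)}$. Let $\psi$ be a smooth function with values in $[0,1]$, supported in the unit ball, with $\psi(0)=1$. For $\|v\|\le\varepsilon_*^\alpha$, the map

$$f(u)=\big(u,\ \psi((u-u_k)/\varepsilon_*)\,v\big)$$

satisfies conditions 1 and 2. At most $\Gamma K\varepsilon_*^D$ devices depend on $v$. Even with known positions, the risk is

$$\gtrsim\varepsilon_*^{2\alpha}\wedge\frac{d\tau^2}{K\varepsilon_*^D}=\varepsilon_*^{2\alpha}.$$

If instead $\varepsilon_*=\tau^{1/\alpha}$, take $f(u)=(u,0)$ and two positions of $u_k$ at distance $\tau$. The two-point method gives a risk $\gtrsim\tau^2=\varepsilon_*^{2\alpha}$.

**(c)** Place $m$ devices other than $k$ at each point $c\tau\sqrt{\log A}\,\mathbf e_i$, $i\in[A]$, and place device $k$ at an unknown one of these points. Then $N_j(r)\ge m\ge K/(A+1)$ for all $j$ and $r\ge0$, which is the required regularity. Only the data of device $k$ depend on its position, so the third fact applies with $s=\tau$. ∎

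## Appendix C. Technical Lemmas

Let $\Xi$ have $N$ independent rows in $\mathbb R^d$, each satisfying $\mathbb Ee^{\langle u,\Xi_i\rangle}\le e^{v^2\|u\|^2/2}$. Let $P$ be a fixed orthogonal projection of rank $p$. The standard net argument (Vershynin, 2018, Section 4.4) gives, for $q\ge2$,

$$\big\|\,\|\Xi\|_{\rm op}\big\|_{L^q}\le Cv(\sqrt N+\sqrt d+\sqrt q),\qquad\big\|\,\|\Xi P\|_F\big\|_{L^q}\le Cv(\sqrt{Np}+\sqrt q). \tag{16}$$

**Lemma 5** *Run $\mathrm{Fit}(j,S,x,p,b)$ with fixed inputs and fresh samples. Let $U$ be its subspace and $z$ its output. For $q\ge2$, put*
$$v=\frac\sigma{\mu\sqrt b},\qquad\lambda=\frac{a_p(S)}{\sqrt p}+v\big(\sqrt{|S|}+\sqrt d+\sqrt q\big).$$

*(i) For every $B\subset S$ and every integer $1\le p_0\le p$,*
$$\Big\|\Big(\sum_{i\in B}\operatorname{dist}(\theta_i,U)^2\Big)^{1/2}\Big\|_{L^q}\le C\big\{a_{p_0}(B)+\sqrt{p_0}\,\lambda+v\sqrt{p|B|}\big\}.$$

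*(ii) $\big\|\,\|z-\theta_j\|\,\big\|_{L^q}\le C\big\{\|\operatorname{dist}(\theta_j,U)\|_{L^q}+v(\sqrt p+\sqrt q)\big\}$.*

**Proof** For $y\in\Omega$, Assumption 1 gives

$$\|y-\gamma\nabla L_i(y)-\theta_i\|\le\sqrt{1-\kappa^{-2}}\,\|y-\theta_i\|\le(2\rho-1)\|y-\theta_i\|. \tag{17}$$

Let $\omega_l=\rho^{-(J-l)/2}$. The noise of a gradient step in round $l$ is sub-Gaussian with parameter at most $v\omega_l$. The choice of $J$ ensures that $R\le v\omega_0$. Since $\rho\omega_{l-1}=\sqrt\rho\,\omega_l$, we have the implication

$$y_0\le a\omega_0\ \text{ and }\ y_l\le\rho y_{l-1}+a\omega_l\ \text{ for all }l\quad\Longrightarrow\quad y_l\le\frac{a\omega_l}{1-\sqrt\rho}. \tag{18}$$

(i) Consider round $l$. Let $\overline Y$ be the common conditional mean of $Y$ and $Y'$. Write $P=P_l$, $Q=I-P$ and $E_l(B)=\|X_B^l-\Theta_B\|_F$.

Let $M$ be a best rank-$p_0$ approximation of $\Theta_B$, and set $F=\overline Y_BP-M$. The matrix $FQ=-MQ$ has rank at most $p_0$, so

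$$\|F\|_F^2=\langle\overline Y_B-M,F\rangle-\langle\overline Y_BQ,FQ\rangle\le\big(\|\overline Y_B-M\|_F+\sqrt{p_0}\,\|\overline YQ\|_{\rm op}\big)\|F\|_F.$$

Together with (17), this gives

$$\|\overline Y_BP-\Theta_B\|_F\le(2\rho-1)E_{l-1}(B)+2a_{p_0}(B)+\sqrt{p_0}\,\|\overline YQ\|_{\rm op}. \tag{19}$$

Projection onto $\Omega$ does not increase errors. Hence $E_l(B)$ is at most the right side of (19) plus $\|(Y'-\overline Y)_BP\|_F$.

Weyl's inequality gives $\|\overline YQ\|_{\rm op}\le s_{p'+1}(\overline Y)+2\|Y-\overline Y\|_{\rm op}$. The matrix $\overline Y$ is within Frobenius distance $E_{l-1}(S)+a_p(S)$ of a matrix of rank at most $p$, and $p'-p\ge p/(1-\rho)^2$. By the Eckart–Young theorem,

$$\|\overline YQ\|_{\rm op}\le\frac{1-\rho}{\sqrt p}\{E_{l-1}(S)+a_p(S)\}+2\|Y-\overline Y\|_{\rm op}. \tag{20}$$

First take $B=S$ and $p_0=p$. Given the earlier rounds, $Y'$ is independent of $P$. So (16), (19) and (20) give

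$$\|E_l(S)\|_{L^q}\le\rho\|E_{l-1}(S)\|_{L^q}+C\sqrt p\,\lambda\omega_l.$$

Since $E_0(S)\le R\sqrt{|S|}$, (18) yields $\|E_l(S)\|_{L^q}\le C\sqrt p\,\lambda\omega_l$. Substituting in (20), the $L^q$ norm of $\|\overline YQ\|_{\rm op}$ is at most $C\lambda\omega_l$.

Now take a general $B$, and let $a$ be the expression in braces in (i). By (16) and (19),

$$\|E_l(B)\|_{L^q}\le\rho\|E_{l-1}(B)\|_{L^q}+Ca\omega_l.$$

Thus $\|E_l(B)\|_{L^q}\le Ca\omega_l$ by (18). In round $J$, the rows of $\overline Y_BP$ lie in $U$. One more application of (19) proves (i).

(ii) Let $z^l$ be the iterates of the second phase, $\xi_l$ the noise of its $l$th step, and $P_U$ the projection onto $U$. By (17),

$$\|z^l-\theta_j\|\le\rho\|z^{l-1}-\theta_j\|+\operatorname{dist}(\theta_j,U)+\|P_U\xi_l\|.$$

The samples of this phase are independent of $U$, and $\dim U\le p'+1$. The claim follows from (16) and (18). ∎

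**Lemma 6** *Let $(\theta^\iota)$ be finitely many points of $\Omega$, independent of a validation sample of size at least $n/2$ from $P_k$. Suppose that $\sum_\iota e^{-\Delta_\iota}\le1$. Let $\widehat\iota$ minimize $\widehat L(\theta^\iota)+16\mu\tau^2\Delta_\iota$, where $\widehat L$ is the average validation loss. Then, for every $\iota_0$,*
$$\mathbb E\|\theta^{\widehat\iota}-\theta_k\|^2\le(2\kappa+1)\,\mathbb E\|\theta^{\iota_0}-\theta_k\|^2+64\tau^2(\Delta_{\iota_0}+1).$$

**Proof** Condition on the candidates. Put

$$t_\iota=\|\theta^\iota-\theta^{\iota_0}\|,\qquad G_\iota=(\widehat L-L_k)(\theta^{\iota_0})-(\widehat L-L_k)(\theta^\iota).$$

Integrate the gradient noise along the segment between the two points and apply Jensen's inequality. This shows that $G_\iota$ is sub-Gaussian with variance proxy $2\mu^2\tau^2t_\iota^2$.

Let $\Psi=\max_\iota\{G_\iota^2/(8\mu^2\tau^2t_\iota^2)-\Delta_\iota\}$, with $0/0=0$. Then $\mathbb Ee^\Psi\le\sqrt2\sum_\iota e^{-\Delta_\iota}\le\sqrt2$, so $\mathbb E\Psi\le1$. For every $\iota$,

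$$G_\iota\le\mu t_\iota^2/8+16\mu\tau^2(\Psi+\Delta_\iota).$$

The definition of $\widehat\iota$ now gives

$$L_k(\theta^{\widehat\iota})-L_k(\theta^{\iota_0})\le\mu t_{\widehat\iota}^2/8+16\mu\tau^2(\Psi+\Delta_{\iota_0}).$$

The left side is at least $\frac\mu2\|\theta^{\widehat\iota}-\theta_k\|^2-\frac\eta2\|\theta^{\iota_0}-\theta_k\|^2$. Also, $t_{\widehat\iota}^2\le2\|\theta^{\widehat\iota}-\theta_k\|^2+2\|\theta^{\iota_0}-\theta_k\|^2$. Rearranging and taking expectations completes the proof. ∎
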